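\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Regular Language Distance without Perron--Frobenius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Parker, Yancey and Yancey that
the Ces\`aro Jaccard distance exists for every pair of regular languages. The
proof starts from the textbook solution of a linear recurrence, and then needs
only finite differences and a geometric series. It uses no Perron--Frobenius
theory, no periods of automata, and no entropy.

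One pumping step extends the proof to the variant of the distance that counts
words of length exactly $n$.
\end{abstract}

\section{Introduction}

In this paper we revisit the Jaccard distance between regular languages $L_1$
and $L_2$. Among the words of $L_1\cup L_2$ with length at most $n$, let $J_n$ be
the proportion that belong to just one of the two languages. One would like to
let $n$ grow, but $J_n$ can oscillate forever. If $L_1$ consists of all binary
words and $L_2$ of those with even length, then $J_n$ tends to $1/3$ along even
$n$ and to $2/3$ along odd $n$.

Parker, Yancey and Yancey \cite[Theorem 8]{PYY} showed that averaging always
removes the oscillation: $\frac1n\sum_{i=1}^nJ_i$ converges. They get there by
showing that the oscillation is asymptotically periodic, which rests on the
spectral theory of non-negative matrices.

Our proof skips periodicity altogether. It makes two observations: (1) because
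the denominator of $J_n$ never decreases, it stays within a constant factor of
the largest term in its closed form, and (2) division by such a denominator can
be carried out with a uniformly convergent geometric series. After that, all
that remains to be averaged is a sequence $\omega^n$ with $|\omega|=1$.

Section~\ref{sec:background} reviews earlier work and fixes notation.
Section~\ref{sec:jaccard} proves the main result, Theorem~\ref{thm:main}, and
then treats words of exact length. Section~\ref{sec:entropy}, on which nothing
else depends, returns to the entropy results that the original proof required.
Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

\subsection{Related Work}

The proof in \cite{PYY} has three stages. It begins with Rothblum's expansion of
the powers of a non-negative matrix along residue classes \cite{Rothblum}. It
then sums that expansion, with separate estimates for spectral radius equal to
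$1$ and greater than $1$ \cite[Theorem 10]{PYY}. Lastly, it shows that the
leading coefficient does not vanish for a trim automaton, by identifying the
entropy of the language with that of a sofic shift \cite[Theorem 13]{PYY}. None
of these stages is used here.

Yancey \cite{Yancey} later shortened the first stage. He combines the linear
recurrence for word counts, which goes back to Chomsky and Miller \cite{CM}, with
the Perron--Frobenius theorem for each irreducible component. We start from the
same recurrence and drop the second ingredient.

Generating functions offer another route to periodicity. A theorem of Berstel
\cite{Berstel} says that, for an infinite regular language, each pole of least
modulus of the generating function is a positive number times a root of unity.
See \cite{SS,Kozik} for the study of densities of regular languages by generating
functions. Our argument does not need to know whether any number is a root of
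unity.

Bell and Gerhold \cite{BG} proved that $\{n:f_n>0\}$ has a natural density for
every real linear recurrence sequence $f$. Taking $f_n=a_n-tb_n$ and integrating
over $t\in[0,1]$ yields Theorem~\ref{thm:ratio} below, even without monotonicity.
So what we contribute is the proof of that theorem rather than its statement.
Their proof begins with the same standard normalization as ours. It goes on to
use a basis for the integer relations among the frequencies, the Kronecker--Weyl
theorem, the measure of the zero set of an analytic function, and an induction on
the number of roots. Monotonicity lets us avoid all four.

The individual tools below are classical. Removing terms by finite differences is
the annihilator method for recurrences. Obtaining a mean value by uniform
approximation with trigonometric polynomials comes from Bohr's theory of almost
periodic functions \cite{Bohr}, although we quote no result of that theory.

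\subsection{Definitions and Notation}

Languages are taken over a finite alphabet $\Sigma$, and logarithms have base
$2$. We write $W_n(L)$ and $W_{\le n}(L)$ for the sets of words in $L$ whose length
is exactly $n$ and at most $n$, respectively. Following \cite{PYY}, put
\[
J_n(L_1,L_2)=\frac{|W_{\le n}(L_1\triangle L_2)|}{|W_{\le n}(L_1\cup L_2)|},
\qquad
J'_n(L_1,L_2)=\frac{|W_{n}(L_1\triangle L_2)|}{|W_{n}(L_1\cup L_2)|},
\]
where $0/0$ is read as $0$. If $L_1$ and $L_2$ are regular, then so are their
union and their symmetric difference $L_1\triangle L_2$.

The \emph{Ces\`aro limit} of a sequence $x$ is
$\lim_{n\to\infty}\frac1n\sum_{i=1}^nx_i$. Changing finitely many values of $x$
affects neither its existence nor its value.

We call $x$ an \emph{exponential polynomial} if, for all large $n$,
\[
x_n=\sum_z p_z(n)\,z^n ,
\]
where $z$ runs over a finite (possibly empty) set of non-zero complex numbers and
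each $p_z$ is a non-zero polynomial. The summands are the \emph{terms} of $x$, and
the numbers $z$ are its \emph{bases}. The one result about sequences that the main
proof quotes is the solution of a linear recurrence
\cite[Theorem 4.1.1]{Stanley}: if there are constants $c_j$ such that
$x_n+c_1x_{n-1}+\dots+c_rx_{n-r}=0$ for all large $n$, then $x$ is an exponential
polynomial.

\begin{fact}\label{fact:count}
If $L$ is regular, then $|W_n(L)|$ and $|W_{\le n}(L)|$ are exponential
polynomials.
\end{fact}

\begin{proof}
Let $A$ be the adjacency matrix of any deterministic finite automaton (DFA) for
$L$, and let $u$ and $v$ be the indicator vectors of its initial state and its
final states. Then $|W_n(L)|=u^{T}A^nv$, which satisfies a linear recurrence by
the Cayley--Hamilton theorem. Substituting
$|W_n(L)|=|W_{\le n}(L)|-|W_{\le n-1}(L)|$ gives a recurrence for
$|W_{\le n}(L)|$.
\end{proof}

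\section{Jaccard Distances}\label{sec:jaccard}

\subsection{Ces\`aro Jaccard}

\begin{definition}[Ces\`aro Jaccard Distance \cite{PYY}]
The \emph{Ces\`aro Jaccard distance} $J_C(L_1,L_2)$ is the Ces\`aro limit of the
sequence $J_n(L_1,L_2)$.
\end{definition}

\begin{theorem}[{\cite[Theorem 8]{PYY}}]\label{thm:main}
The distance $J_C(L_1,L_2)$ exists for all regular languages $L_1$ and $L_2$.
\end{theorem}

The example from the introduction shows the shape of the argument.

\begin{example}
Let $L_1=(0|1)^*$ and $L_2=((0|1)^2)^*$. Then
\[
J_n(L_1,L_2)=\frac{2^n-\frac13(-2)^n-\frac23}{2^{n+1}-1}
=\frac{\frac12-\frac16(-1)^n+o(1)}{1+o(1)} .
\]
Averaging removes $(-1)^n$, so $J_C(L_1,L_2)=1/2$.
\end{example}

In general the rescaled denominator oscillates too, and the danger is that its
terms nearly cancel. The following lemma rules this out.

\begin{lemma}\label{lem:terms}
Let $b_n$ be positive and non-decreasing for large $n$, and let $x$ be an
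exponential polynomial with $x_n=O(b_n)$. Then each term $p(n)z^n$ of $x$
satisfies $n^{\deg p}|z|^n=O(b_n)$.
\end{lemma}

\begin{proof}
For $s\in\mathbb C$, define a linear operator by $(D_sx)_n=x_n-sx_{n-1}$. It
preserves the bound $O(b_n)$, because $b_{n-1}\le b_n$. It acts on a single term
by
\[
p(n)z^n\ \longmapsto\ \Bigl(p(n)-\frac sz\,p(n-1)\Bigr)z^n .
\]
If $s\ne z$, the degree of the polynomial is unchanged. If $s=z$, the degree
drops, and a constant becomes $0$.

Now fix a term $p(n)z^n$ of $x$. For each other base $s$ of $x$, apply $D_s$ until
the term with base $s$ has vanished. The resulting sequence is still $O(b_n)$, and
for large $n$ it equals $\tilde p(n)z^n$ with $\deg\tilde p=\deg p$.
\end{proof}

\begin{theorem}\label{thm:ratio}
Let $a$ and $b$ be real exponential polynomials with $0\le a_n\le b_n$ and
$0<b_n\le b_{n+1}$ for all large $n$. Then $a_n/b_n$ has a Ces\`aro limit.
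\end{theorem}

\begin{proof}
Call a sequence \emph{tame} if it has the form $\sum_jc_j\omega_j^n+o(1)$, where
the sum is finite and every $|\omega_j|=1$. Sums and products of tame sequences
are tame. Every tame sequence has a Ces\`aro limit, since $\sum_{i=1}^n\omega^i$
is bounded when $|\omega|=1$ and $\omega\ne1$.

Among all terms $p(n)z^n$ of $a$ and of $b$, take one for which $\rho=|z|$ is
largest and, subject to that, $d=\deg p$ is largest. Dividing term by term shows
that
\[
x_n=\frac{a_n}{Cn^d\rho^n}\qquad\text{and}\qquad y_n=\frac{b_n}{Cn^d\rho^n}
\]
are tame for any $C>0$. Choose $C$ so that $y_n\le1$. Both $a_n$ and $b_n$ are
$O(b_n)$, so Lemma~\ref{lem:terms} gives $n^d\rho^n=O(b_n)$. Hence there is a
$\delta\in(0,1)$ such that $\delta\le y_n\le1$ for all large $n$.

For these $n$ and every $K\ge1$, summing a geometric series gives
\[
0\ \le\ \frac{a_n}{b_n}-\sum_{k=0}^{K-1}x_n(1-y_n)^k
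\ =\ \frac{a_n}{b_n}(1-y_n)^K\ \le\ (1-\delta)^K .
\]
For fixed $K$ the sum is tame, so it has a Ces\`aro limit. The upper and lower
limits of the averages of $a_n/b_n$ therefore differ by at most $(1-\delta)^K$.
Let $K\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $L_1\cup L_2$ is empty, then every $J_n$ is $0$. Otherwise let
$a_n=|W_{\le n}(L_1\triangle L_2)|$ and $b_n=|W_{\le n}(L_1\cup L_2)|$. These are
exponential polynomials by Fact~\ref{fact:count}. They satisfy
$0\le a_n\le b_n\le b_{n+1}$, and $b_n>0$ for large $n$. By
Theorem~\ref{thm:ratio}, $J_n=a_n/b_n$ has a Ces\`aro limit. \qed

\begin{remark}
The argument of \cite{PYY} shows along the way that $J_n$ converges on each
residue class of some modulus. This is not part of Theorem~\ref{thm:main}, and it
does not follow from the hypotheses of Theorem~\ref{thm:ratio}. Those hypotheses
hold for $a_n=5^n$ and $b_n=5^n(2+\cos n)$, whose ratio converges along no
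arithmetic progression.

For regular languages the extra information can be recovered from Berstel's
theorem. That theorem applies to cumulative counts because
$|W_{\le n}(L)|=|W_n(L\#^*)|$ for a new letter $\#$. It shows that the $\omega_j$
occurring in $x_n$ and $y_n$ are roots of unity. Both sequences are then periodic
up to $o(1)$, and so is $J_n=x_n/y_n$, because $y_n\ge\delta$.
\end{remark}

\subsection{Ces\`aro Jaccard using $W_n$}

A remark in \cite[Section 4.3]{PYY} sketches why $J'_n$ can also be averaged, by
repeatedly taking powers of the automaton and trimming them. The denominator of
$J'_n$ need not be monotone. However, the usual pumping construction makes it
monotone on residue classes, and that is enough.

\begin{theorem}\label{thm:exact}
For all regular languages $L_1$ and $L_2$, the sequence $J'_n(L_1,L_2)$ has a
Ces\`aro limit.
\end{theorem}

\begin{proof}
Take a DFA with $m$ states for $L=L_1\cup L_2$, and let $q=m!$. We claim that
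$|W_n(L)|\le|W_{n+q}(L)|$ for $n\ge m$. Write a word of $W_n(L)$ as $uvw$, where
$uv$ is the shortest prefix whose run repeats a state and $v$ labels the loop
between the two visits. Since $1\le|v|\le m$, we may send this word to
$uv\,v^{q/|v|}\,w\in W_{n+q}(L)$. The shortest prefix of the image that repeats a
state is again $uv$, and deleting the next $q$ letters restores the original word.
So the map is injective, which proves the claim.

Fix $0\le k<q$, and put $a_j=|W_{qj+k}(L_1\triangle L_2)|$ and
$b_j=|W_{qj+k}(L)|$. Substituting $n=qj+k$ in Fact~\ref{fact:count} and collecting
equal bases shows that these are exponential polynomials in $j$. By the claim,
$b_j$ is eventually non-decreasing. Either it is eventually $0$, and then so is
$J'_{qj+k}$, or Theorem~\ref{thm:ratio} applies. In both cases $J'_{qj+k}$ has a
Ces\`aro limit in $j$. The mean of these $q$ limits is the Ces\`aro limit of
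$J'_n$.
\end{proof}

\section{Entropy}\label{sec:entropy}

In \cite{PYY}, entropy has to be understood before $J_C$ can be shown to exist.
Here the existence of the \emph{language entropy}
$h(L)=\lim_{n\to\infty}\frac1n\log|W_{\le n}(L)|$ is a by-product, along with a
classical growth estimate.

\begin{corollary}
If $L$ is a non-empty regular language, then $|W_{\le n}(L)|=\Theta(n^d\rho^n)$
for some integer $d\ge0$ and real $\rho>0$. In particular $h(L)$ exists and equals
$\log\rho$.
\end{corollary}

\begin{proof}
Let $n^d\rho^n$ be the order of growth of the largest term of
$b_n=|W_{\le n}(L)|$. Then $b_n=O(n^d\rho^n)$, and Lemma~\ref{lem:terms} with
$x=b$ gives the reverse bound.
\end{proof}

For completeness we include the comparison with topological entropy. The proof
condenses the counting argument of \cite{PYY} and contains no new idea.

Let $G$ be the labeled graph of a DFA for $L$, after deleting the states that lie
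on no accepting path. Let $B_n(G)$ be the set of labels of length-$n$ segments of
biinfinite walks in $G$. Such walks exist exactly when $L$ is infinite, so we
assume that it is. The \emph{topological entropy}
$h_t(G)=\lim_{n\to\infty}\frac1n\log|B_n(G)|$ then exists and is non-negative,
since $|B_n(G)|$ is submultiplicative and at least $1$.

\begin{theorem}[{\cite[Theorem 13, Corollary 14]{PYY}}]
For an infinite regular language $L$,
\[
h(L)=\limsup_{n\to\infty}\frac{\log|W_n(L)|}{n}=h_t(G),
\]
and the upper limit is attained along an increasing sequence with bounded gaps.
\end{theorem}

\begin{proof}
Let $G$ have $m$ states. An accepting path of length $n\ge2m$ has a cycle among
its first $m$ edges and another among its last $m$ edges. Its middle part
therefore extends to a biinfinite walk. Conversely, each $w\in B_n(G)$ extends to
a word $uwv\in L$ with $|u|,|v|<m$, and this word together with $|u|$ determines
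$w$. Thus
\[
|W_n(L)|\le|\Sigma|^{2m}|B_{n-2m}(G)|,
\qquad
|B_n(G)|\le2m^2\max_{n\le j<n+2m}|W_j(L)| .
\]
For every $\varepsilon>0$, the first inequality shows that $|W_n(L)|$, and hence
$|W_{\le n}(L)|$, is $O(2^{(h_t(G)+\varepsilon)n})$. Let $n_i$ be an index $j$
attaining the maximum in the second inequality for $n=2mi$. Then
$0<n_{i+1}-n_i<4m$ and
$|W_{\le n_i}(L)|\ge|W_{n_i}(L)|\ge2^{(h_t(G)-o(1))n_i}$. All the assertions
follow.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

This paper has derived the existence of the Ces\`aro Jaccard distance from two
properties of cumulative word counts: they satisfy linear recurrences, and they
never decrease. Automata entered the proof of Theorem~\ref{thm:main} only through
Fact~\ref{fact:count}. The same proof therefore applies to any two languages,
regular or not, whose union and symmetric difference have rational generating
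functions.

A natural next question is whether an equally short argument is available when
these generating functions are algebraic, as they are when the union and the
symmetric difference are unambiguous context-free languages.

\end{document}
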